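# Subgradient-Independent Multipliers in D.C. Vector Optimization: the Largest Dimension of the Exceptional Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem

$$(VP)\quad \mathbb R^p_+\text{-Minimize } f(x)-g(x)\quad\text{subject to } x\in S,$$

where $S$ is a convex subset of a separable Banach space, $p\ge2$, and the components of $f$ and $g$ are convex and continuous. At a local weak minimal solution, a rule of Taa provides a multiplier for each choice of subgradients of $g_1,\dots,g_p$. We ask how far this rule can be improved by requiring one multiplier for all choices. A value of $f-g$ is called exceptional if it is taken at a local weak minimal solution with no such multiplier. We prove that the exceptional values have packing dimension at most $\gamma_p$, the growth exponent of an extremal problem on the integer grid. We construct a problem in $\mathbb R^{3p-2}$ for which they have Hausdorff dimension $\gamma_p$. Moreover $\gamma_2=0$ and

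$$p-1-\frac1{p-1}\ \le\ \gamma_p\ \le\ p-1-\frac{10^{-6}}{p^3\ln p}.$$

Hence for $p\ge3$ the optimal dimension is not an integer; its numerical value is left open. Corresponding results are derived for d.c. constraints with variable right-hand side, for Dini derivatives of Lipschitz functions and for vector fractional programs.

**Mathematics Subject Classifications.** Primary: 90C29; Secondary: 90C46, 49J52, 28A78.

**Key words:** Vector optimization, Difference of convex mappings, Lagrange multipliers, Hausdorff dimension, Entropy.

## 1. Introduction

A local minimizer $\bar x$ of a difference $f-g$ of continuous convex functions satisfies $\partial g(\bar x)\subset\partial f(\bar x)$; see Hiriart-Urruty [6]. Taa [11] extended this condition to vector problems. For (VP) with $S$ closed, he showed that at a local weak minimal solution $\bar x$, every choice of $x_i^*\in\partial g_i(\bar x)$ admits some $\alpha\in\mathbb R^p_+\setminus\{0\}$ with

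$$\sum_{i=1}^p\alpha_ix_i^*\in\partial\Big(\sum_{i=1}^p\alpha_if_i+\delta_S\Big)(\bar x).\tag{1}$$

The multiplier changes with the subgradients. This feature is familiar in quasidifferential calculus (see Luderer et al. [8]), where Gao [3] avoided it by passing to a different condition, based on the Demyanov difference. In (1) the quantifiers cannot always be exchanged: take $S=\mathbb R$, $f(x)=(2x,-2x)$, $g(x)=(|x|,|x|)$ and $\bar x=0$.

One may still hope to exchange them at most optimal values. Deriving multipliers from the behaviour of a value function is a classical idea; see Clarke [1] and Rockafellar [9]. Weak minimal values lie on a Lipschitz hypersurface, so this idea and Rademacher's theorem confine the failures to a set of zero $(p-1)$-dimensional measure. A finer tool is due to Zajíček [12], who proved that a Lipschitz function has an intermediate derivative outside a $\sigma$-porous set. However, null sets and $\sigma$-porous sets may have full dimension. We know of no earlier bound below $p-1$ for the dimension of the failures, and of no example above $p-2$.

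In this paper we show that the largest dimension equals a combinatorial exponent $\gamma_p$, which for $p\ge3$ lies strictly between these two integers. For three objectives, for instance, the failures can have dimension at least $3/2$, but they stay below $2$ by an absolute constant. The grid problem which defines $\gamma_3$ resembles Loh's problem on 2-increasing sequences, for which Gowers and Long [5] obtained an exponent below $2$, the known lower bound being $3/2$. We do not use their results. Our upper bound rests on summing entropy over scales, a method used in fractal geometry by Hochman and Shmerkin [7]. Conditional entropies of leading digits along rows and columns also appear in Gishboliner and Li [4].

Section 2 fixes the notation. Section 3 introduces $\gamma_p$ and estimates it (see Theorem 3.1). Section 4 contains the multiplier rule (see Theorem 4.1), the example which shows that it is optimal (see Theorem 4.2), and their consequences. Fractional programs are treated in Section 5.

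## 2. Preliminary

Throughout, $X$ is a Banach space, $S\subset X$ is nonempty and convex, $\delta_S$ is its indicator function, and $f_i,g_i:X\to\mathbb R$ are convex and continuous. Unless otherwise stated $p\ge2$, and we put $d=p-1$. Inequalities between vectors, strict or not, are componentwise. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm, $e_1,\dots,e_p$ for the unit vectors of $\mathbb R^p$, $\mathbf 1$ for their sum, and $[N]=\{0,\dots,N-1\}$.

Let $F:X\to\mathbb R^p$. A point $\bar x\in S$ is a *weak minimal solution* for $F$ if no $x\in S$ satisfies $F(x)<F(\bar x)$. It is a *local* one if this holds for $x$ near $\bar x$. It is *Pareto minimal* if $x\in S$ and $F(x)\le F(\bar x)$ imply $F(x)=F(\bar x)$.

**DEFINITION 2.1.** A vector $\alpha\in\mathbb R^p_+\setminus\{0\}$ is a *common multiplier* at $\bar x\in S$ if (1) holds for all $x_i^*\in\partial g_i(\bar x)$, $i=1,\dots,p$. The *exceptional set* $\mathcal E$ of (VP) consists of the values $(f-g)(\bar x)$ at the local weak minimal solutions $\bar x$ which have no common multiplier.

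For locally Lipschitz $F$, let $F^+(\bar x;u)$ be the vector of upper Dini derivatives $\limsup_{s\downarrow0}(F_i(\bar x+su)-F_i(\bar x))/s$. We call $\bar x\in S$ *singular* for $F$ if no $\alpha\in\mathbb R^p_+\setminus\{0\}$ satisfies

$$\langle\alpha,F^+(\bar x;x-\bar x)\rangle\ge0\quad\text{for all }x\in S.\tag{2}$$

The next lemma is standard.

**LEMMA 2.1.** *A vector $\alpha\in\mathbb R^p_+\setminus\{0\}$ is a common multiplier at $\bar x$ if and only if (2) holds for $F=f-g$.*

*Proof.* Let $x\in S$ and $u=x-\bar x$. If (2) holds, then for all $x_i^*\in\partial g_i(\bar x)$,

$$\sum\alpha_i(f_i(x)-f_i(\bar x))\ge\sum\alpha_if_i'(\bar x;u)\ge\sum\alpha_ig_i'(\bar x;u)\ge\sum\alpha_i\langle x_i^*,u\rangle,$$

which gives (1). Conversely, choose $x_i^*\in\partial g_i(\bar x)$ with $\langle x_i^*,u\rangle=g_i'(\bar x;u)$. Testing (1) at $\bar x+su$ and letting $s\downarrow0$ gives (2). □

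We denote Hausdorff and packing dimension by $\dim_H$ and $\dim_P$, and recall the following facts from [2]. Always $\dim_H\le\dim_P$, and Lipschitz maps increase neither. A countable union of sets of upper box dimension at most $\gamma$ has $\dim_P\le\gamma$. A nonempty compact set which is the disjoint union of $n$ similar copies of itself, of ratio $1/R$, has $\dim_H=\ln n/\ln R$.

Shannon entropy, with natural logarithms, is denoted by $H$. Let $\mu,\nu$ be probabilities on a finite set with $\mathrm{KL}(\mu\|\nu):=\sum\mu\ln(\mu/\nu)\le\delta$. Then every event $G$ satisfies

$$\mu(G)\le\delta+2\nu(G),\qquad \nu(G)\le2(\delta+\mu(G)).\tag{3}$$

Indeed, Jensen's inequality gives $\mathbb E_\mu\phi\le\delta+\ln\mathbb E_\nu e^\phi$, and it suffices to take $\phi=\pm1_G$.

## 3. An Extremal Problem on the Grid

Let $t_1,\dots,t_d$ be the unit vectors of $\mathbb R^d$, and let $t_p=-(t_1+\dots+t_d)$.

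**DEFINITION 3.1.** A set $P\subset[N]^d$ is an *$N$-pattern* if there is $v:P\to[N]$ such that $v(a+kt_j)>v(a)$ whenever $a$ and $a+kt_j$ lie in $P$, with $k\ge1$ an integer and $1\le j\le p$. Let $n_p(N)$ be the largest size of an $N$-pattern, and put

$$\gamma_p=\limsup_{N\to\infty}\frac{\ln n_p(N)}{\ln N}.$$

For $p=2$ we have $t_2=-t_1$, so $n_2(N)=1$ and $\gamma_2=0$.

**PROPOSITION 3.1.** *We have $\gamma_p\ge d-1/d$.*

*Proof.* We may assume $d\ge2$. For large $q$, choose distinct primes $q_1,\dots,q_p\in[q,2q]$. For $y\in[q^{d-1}]^p$, put $z(y)=\sum_jq_jy_jt_j$.

Suppose that $z(y')-z(y)=kt_j$ with $k\ge0$. Every linear relation among the $t_i$ is a multiple of $\sum t_i=0$. Hence there is an integer $c$ such that

$$q_i(y_i'-y_i)=c\quad(i\ne j),\qquad q_j(y_j'-y_j)=c+k.$$

For $i\ne j$, the number $y_i'-y_i$ is then divisible by $d-1$ of the primes. Its absolute value is less than $q^{d-1}$, so it vanishes, and $c=0$.

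It follows that $z$ is injective and that $v(z(y))=\sum_jy_j$ increases as required. A translate of the image of $z$ is therefore a $4q^d$-pattern with $q^{d^2-1}$ points. □

For the upper bound we fix

$$b=64000p^3,\qquad \theta=\frac1{5000p^2},$$

and we begin with two lemmas.

**LEMMA 3.1.** *No function $\zeta:[b]^p\to\{0,1\}$ has all of the following properties:*

(i) *$\zeta(c+\mathbf 1)=\zeta(c)$ whenever both points lie in $[b]^p$;*

(ii) *each of the two values is taken at least $b^p/8$ times;*

(iii) *for each $j$, $\zeta$ differs at no more than $2\theta b^p$ points from a function $\zeta_j$ which is nondecreasing in the $j$-th variable.*

*Proof.* Suppose the contrary. Put $s=b/(32p)$ and $I=\{s,\dots,b-s-1\}$, so that $|I|^p\ge\frac{15}{16}b^p$. Let $\Delta(t)$ be the number of pairs $(c,j)$ such that $c,c+te_j\in I^p$ and $\zeta(c)\ne\zeta(c+te_j)$.

Let $1\le t\le s$. Join each $c\in[b-t]^p$ to $c+t\mathbf 1$ by the successive steps $te_1,\dots,te_p$. If $\zeta$ decreases at step $j$, then $\zeta\ne\zeta_j$ at one end of that step. So all these paths together contain at most $4p\theta b^p$ decreases. By (i), they contain equally many increases. Every pair counted by $\Delta(t)$ is a step of one of the paths, whence $\Delta(t)\le8p\theta b^p$. Since $\Delta$ is subadditive,

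$$\Delta(t)\le256p^2\theta b^p\quad\text{for }1\le t\le b.$$

Let $c,c'$ be independent and uniform in $I^p$. Changing one coordinate at a time, we obtain

$$\mathbb P(\zeta(c)\ne\zeta(c'))\le\frac2{|I|^{p+1}}\sum_{t=1}^{|I|-1}\Delta(t)\le\frac{16}{15}\cdot512p^2\theta<0.11.$$

By (ii), each value of $\zeta$ occupies at least $1/16$ of $I^p$. The same probability is therefore at least $2\cdot\frac1{16}\cdot\frac{15}{16}>0.11$, a contradiction. □

A *diagonal* of the cube $[b^n]^p$ is its nonempty intersection with a line parallel to $\mathbf 1$. Let $B$ be a nonempty union of diagonals. We call $B$ *admissible* if it carries a real function $\tau$ whose level sets are these diagonals, and such that $\tau(y+ke_j)>\tau(y)$ whenever $y,y+ke_j\in B$ and $k>0$.

Given such a set, let $Y$ be uniform on $B$, and let $L_j$ be the line through $Y$ in the direction $e_j$. If $n\ge1$, let $D=\lfloor Y/b^{n-1}\rfloor\in[b]^p$ be the vector of leading digits. Let $r$ be the least number with $\mathbb P(\tau(Y)\le r)\ge1/3$, and let $Z$ be the indicator of the event $\tau(Y)>r$.

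**LEMMA 3.2.** *For every admissible $B\subset[b^n]^p$ with $n\ge1$,*

$$4\sum_{j=1}^pH(D,Z\mid L_j)-H(D,Z)\le3p\ln b-\theta/2.$$

*Proof.* The line $L_j$ determines $D_{-j}:=(D_i)_{i\ne j}$. Put

$$\delta_j=\ln b-H(D_j\mid L_j)\ge0,\qquad\delta=\sum_j\delta_j,\qquad\varepsilon=H(Z\mid D).$$

As in Han's inequality, the chain rule gives, for every set $J$ of indices,

$$H\big((D_j)_{j\in J}\big)\ge\sum_{j\in J}(\ln b-\delta_j).\tag{4}$$

In particular,

$$H(D,Z)\ge p\ln b-\delta+\varepsilon.\tag{5}$$

Along a line $\ell$ in the direction $e_j$, both $D_j$ and $Z$ are nondecreasing. Hence at most one value $c_0$ of $D_j$ occurs on $\ell$ with both values of $Z$; if there is none, choose $c_0$ arbitrarily. Let $\lambda$ be the law of $D_j$ given $L_j=\ell$. By Jensen's inequality,

$$H(D\mid L_j=\ell)+2H(Z\mid D,L_j=\ell)\le H(\lambda)+\lambda(c_0)\ln4\le\ln(b+3).$$

We average over $\ell$, add $H(D\mid L_j)=\ln b-\delta_j$, and sum over $j$. This yields

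$$2\sum_jH(D,Z\mid L_j)\le2p\ln b-\delta+3p/b.\tag{6}$$

Since $6p/b\le\theta/2$, the lemma follows from (5) and (6) once we show that $\delta+\varepsilon\ge\theta$.

Suppose that $\delta+\varepsilon<\theta$. Put $\zeta(c)=1$ if $\mathbb P(D=c,Z=1)>\mathbb P(D=c,Z=0)$, and $\zeta(c)=0$ otherwise. The binary entropy of $t$ is at least $\min(t,1-t)$, so

$$\mathbb P(Z\ne\zeta(D))\le\varepsilon.\tag{7}$$

We shall check that $\zeta$ has the three properties of Lemma 3.1.

(i) Translation by $b^{n-1}\mathbf 1$ maps the part of $B$ where $D=c$ onto the part where $D=c+\mathbf 1$, and it preserves $\tau$. Hence $\zeta(c+\mathbf 1)=\zeta(c)$.

(ii) By (4), the law of $D$ has divergence at most $\delta$ from the uniform law. On one diagonal, $D$ takes at most $pb$ values. By (3), each diagonal thus has probability at most $\delta+2p/b<1/3$. The choice of $r$ now shows that each value of $Z$ has probability at least $1/3$. By (7) and (3), each value of $\zeta$ has uniform measure at least $(1/3-\varepsilon-\delta)/2\ge1/8$.

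(iii) Fix $j$. For a line $\ell$ in the direction $e_j$ and $k\in[b]$, put $\psi_\ell(k)=1$ if $\ell\cap B$ contains a point where $Z=\zeta(D)=1$ and $D_j\le k$. Otherwise put $\psi_\ell(k)=0$. The function $\psi_\ell$ is nondecreasing.

At each point of $\ell\cap B$ where $Z=\zeta(D)$, we have $\psi_\ell(D_j)=\zeta(D)$. This is clear when the common value is $1$. When it is $0$, every point of $\ell\cap B$ where $Z=\zeta(D)=1$ lies further along $\ell$ and has a different, hence larger, $j$-th digit.

Let $\mu$ be the law of $(D,L_j)$. Define another law $\nu$ by drawing $D$ uniformly from $[b]^p$, and then drawing $L_j$ from its original conditional law given $D_{-j}$. Where that law is undefined, take any fixed grid line with these leading digits. By (4),

$$\mathrm{KL}(\mu\|\nu)=(p-1)\ln b-H(D_{-j})+\delta_j\le\delta.$$

By (7), the event $\psi_{L_j}(D_j)\ne\zeta(D)$ has $\mu$-measure at most $\varepsilon$. By (3), its $\nu$-measure is at most $2\theta$. Under $\nu$, the digit $D_j$ is uniform and independent of $L_j$. For each value of $D_{-j}$, choose a line $\ell$ with these digits for which $\psi_\ell$ has the fewest disagreements with $\zeta$. Together these functions form the required $\zeta_j$.

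This contradicts Lemma 3.1. □

We can now estimate the exponent.

**THEOREM 3.1.** *For every $p\ge2$,*

$$p-1-\frac1{p-1}\le\gamma_p\le p-1-\frac{10^{-6}}{p^3\ln p}.$$

*Proof.* The lower bound is Proposition 3.1. For admissible $B\subset[b^n]^p$, put

$$\Phi(B)=4\sum_jH(Y\mid L_j)-H(Y).$$

If $n=0$, then $\Phi(B)=0$. If $n\ge1$, then given $(D,Z)$ the point $Y$ is uniform on a translate of an admissible subset of $[b^{n-1}]^p$. By the chain rule, $\Phi(B)$ is the mean of $\Phi$ over these subsets plus the expression bounded in Lemma 3.2. By induction,

$$\Phi(B)\le n(3p\ln b-\theta/2).$$

There are $b^{n(p-1)}$ grid lines in each direction, so $H(Y\mid L_j)\ge\ln|B|-n(p-1)\ln b$. Substituting, we obtain $(4p-1)(\ln|B|-np\ln b)\le-n\theta/2$. Hence

$$|B|\le(b^n)^{p-\kappa},\qquad\text{where }\kappa=\frac{\theta}{8p\ln b}.$$

Since $b\le p^{19}$, we have $\kappa\ge10^{-6}/(p^3\ln p)$.

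Let $P$ be a nonempty $N$-pattern. Perturb its function $v$ to an injective real function satisfying the same strict inequalities. Choose $n$ with $2N\le b^n<2bN$, and put $\pi(y)=\sum y_jt_j$. The set $B=\{y\in[b^n]^p:\pi(y)\in P\}$ is admissible, with $\tau=v\circ\pi$. Each point of $P$ has at least $N$ preimages in $B$. Thus $N|P|\le(2bN)^{p-\kappa}$, and $\gamma_p\le p-1-\kappa$. □

## 4. Optimality Conditions with a Common Multiplier

We first relate singular points to patterns. This step does not require a d.c. structure.

**PROPOSITION 4.1.** *Let $X$ be separable and let $F:X\to\mathbb R^p$ be locally Lipschitz. The values of $F$ at its singular local weak minimal solutions form a set of packing dimension at most $\gamma_p$, which is countable if $p=2$. For global weak minimal solutions, separability is not needed.*

*Proof.* Let $\mathcal U$ be a countable base of $X$, or let $\mathcal U=\{X\}$ in the global case. Let $\bar x$ be one of the solutions in question. Choose $U\in\mathcal U$ containing $\bar x$ such that $\bar x$ is weak minimal on $S\cap U$. Consider the open cone

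$$W=\{w\in\mathbb R^p:\ w>F^+(\bar x;u)\text{ for some }u\in\mathbb R_+(S-\bar x)\}.$$

It contains all positive vectors. A nonzero $\alpha$ which is nonnegative on $W$ would thus lie in $\mathbb R^p_+$ and satisfy (2). Hence the convex hull of $W$ is $\mathbb R^p$.

By Carathéodory's theorem for cones, $-\mathbf 1$ is a sum of at most $p$ elements of $W$. Adjoining small positive vectors and perturbing, we find linearly independent rational vectors $w_1,\dots,w_p\in W$ with $\sum w_j<0$. We multiply them by a small positive rational number. Then for each $j$ and each $s\in[0,1]$, some $x\in S\cap U$ satisfies $F(x)\le F(\bar x)+sw_j$.

There are only countably many data $(U,w_1,\dots,w_p)$. It therefore suffices to treat the set $V$ of values which share the same data. Weak minimality on $S\cap U$ shows that

$$y'-y-sw_j\not>0\qquad(y,y'\in V,\ 0\le s\le1,\ 1\le j\le p).$$

Define a linear isomorphism $M:\mathbb R^d\times\mathbb R\to\mathbb R^p$ by $M(t_j,1)=w_j$. Since $M(0,-1)>0$, there is an integer $K\ge1$ such that $M(z,\tau)>0$ whenever $\tau<-K\|z\|$. Any two points $(z,\tau),(z',\tau')$ of $M^{-1}V$ consequently satisfy

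$$\tau'-\tau\ge s-K\|z'-z-st_j\|\qquad(0\le s\le1,\ 1\le j\le p).\tag{8}$$

Taking $s=0$, we see that $\tau$ is a $K$-Lipschitz function of $z$. After a further countable partition and a translation, we may assume that $z\in[0,1)^d$.

Let $P_N\subset[N]^d$ be the set of the points $\lfloor Nz\rfloor$. For each $a\in P_N$, choose a corresponding point $(z_a,\tau_a)$, and put

$$v(a)=\big\lfloor N(\tau_a-\min_{c\in P_N}\tau_c)\big\rfloor\in[(K+1)N].$$

Suppose that $a'=a+kt_j$ with $k\ge K+1$. Then (8), with $s=k/N$, gives $N(\tau_{a'}-\tau_a)\ge k-K\ge1$, so $v(a')>v(a)$. Thus every residue class of $P_N$ modulo $K+1$ is a $(K+1)N$-pattern, and

$$|P_N|\le(K+1)^d\,n_p((K+1)N).$$

The set of the points $z$, and the Lipschitz graph over it, therefore have upper box dimension at most $\gamma_p$. If $p=2$, then $|P_N|$ is bounded and these sets are finite. □

Our first main result is the following.

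**THEOREM 4.1.** *If $X$ is separable, then the exceptional set of* (VP) *satisfies*

$$\dim_P\mathcal E\le\gamma_p\le p-1-\frac{10^{-6}}{p^3\ln p},$$

*and it is countable if $p=2$. If only global weak minimal solutions are considered, the same holds in every Banach space.*

*Proof.* Combine Lemma 2.1, Proposition 4.1 and Theorem 3.1. □

We next show that $\gamma_p$ cannot be lowered. For $K\ge1$, consider the isomorphism

$$T_K(z,\tau)=\Big(z_1,\dots,z_d,-\sum_{i=1}^dz_i\Big)-\frac{\tau}{2dK}\mathbf 1.$$

It has the property

$$\tau\ge-K\|z\|\ \text{ and }\ T_K(z,\tau)\ge0\quad\Longrightarrow\quad(z,\tau)=0.\tag{9}$$

Indeed, the coordinates of $T_K(z,0)$ sum to zero, so one of them is at most $-\|z\|/d$. The same coordinate of $T_K(z,\tau)$ is at most $-\|z\|/(2d)$. Hence $z=0$, and then $\tau=0$.

**LEMMA 4.1.** *For each $N\ge1$ there are a nonempty compact set $\Xi\subset\mathbb R^{2d}$, a map $y:\Xi\to\mathbb R^p$ and vectors $w_1,\dots,w_p\in\mathbb R^p$ with $\sum w_j<0$ such that, for all $\xi,\xi'\in\Xi$ and all $j$:*

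(a) *if $s\ge0$ and $y(\xi)+sw_j\le y(\xi')$, then equality holds;*

(b) *$4\|y(\xi)-y(\xi')\|\le\|\xi-\xi'\|_2^2$;*

(c) *$\|\xi\|_2$, $\|y(\xi)\|$ and $\|w_j\|$ are at most $1$;*

(d) *$\dim_Hy(\Xi)\ge\ln n_p(N)/\ln(9N)$.*

*Proof.* Let $P$ be a largest $N$-pattern, with function $v$, and put $R=9N$. To each sequence $\omega=(a_0,a_1,\dots)$ in $P$ we attach the point

$$(z,\tau)=\sum_{n\ge0}R^{-n}(a_n,v(a_n)).$$

The terms with $n\ge1$ contribute between $0$ and $1/9$ to each coordinate. Hence the points $z$ form a self-similar set with $|P|$ disjoint pieces, of dimension $\ln|P|/\ln R$.

Put $K=4N+3$. We claim that the points attached to any two sequences satisfy

$$\tau'-\tau\ge\frac s{2N}-K\|z'-z-st_j\|\qquad(s\ge0,\ 1\le j\le p).\tag{10}$$

This is clear if the sequences coincide. Otherwise, by homogeneity, we may remove their common initial part and assume $a_0\ne a_0'$. Put $\rho=\|z'-z-st_j\|$. Since $\|z'-z\|\le N$, we have $s\le N+\rho$, so $s/(2N)\le1/2+\rho$.

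If $\rho\ge1/4$, the right side of (10) is at most $-N$, while $\tau'-\tau\ge-N$. If $\rho<1/4$, then $\|a_0'-a_0-st_j\|<1/2$. In that case $a_0'-a_0=kt_j$, where $k\ge1$ is the integer nearest to $s$. Hence $v(a_0')\ge v(a_0)+1$ and $\tau'-\tau\ge8/9>s/(2N)$. This proves (10).

Put $y=T_K(z,\tau)$ and $w_j=T_K(t_j,1/(2N))$. Then $\sum w_j<0$, and (a) follows from (9) and (10). Property (d) holds because $z$ is a linear function of $y$.

It remains to parametrize. Choose an injection $\iota:P\to[\lceil\sqrt N\,\rceil]^{2d}$, and let $\Xi$ be the compact set of the points $\xi=\sum_nR^{-n/2}\iota(a_n)$. Suppose that two sequences first differ at the index $n$. Since $\sqrt N/(\sqrt R-1)\le1/2$, we have

$$\|\xi-\xi'\|_2\ge\tfrac12R^{-n/2},\qquad\|y-y'\|\le CR^{-n},$$

where $C$ does not depend on the sequences. So $y$ is a function of $\xi$. We obtain (b) and (c) by shrinking first $\Xi$, and then $y$ and the $w_j$, by positive factors. This preserves (a) and (d). □

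**THEOREM 4.2.** *For each $p\ge2$ there is a problem* (VP) *in $\mathbb R^{3p-2}$, with $S$ a polyhedron and $f_1=\dots=f_p$ a convex quadratic function, which has the following property. The values at the Pareto minimal solutions without a common multiplier form an infinite set of Hausdorff dimension $\gamma_p$. In particular,*

$$\dim_H\mathcal E=\gamma_p\ge p-1-\frac1{p-1}.$$

*Proof.* For each $N$, take the objects of Lemma 4.1. Translate the $N$-th compact set by $10N$ times a fixed unit vector, and add $4N(e_1-e_2)$ to its map $y$. Let $\Xi$ now be the union of these sets; it is closed. Write $w_j(\xi)$ for the vectors of the piece containing $\xi$. Put

$$\Sigma=\Big\{s\in\mathbb R^p_+:\sum_js_j\le1\Big\},\qquad G(\xi,s)=y(\xi)+\sum_js_jw_j(\xi).$$

Let $\xi,\xi'$ lie in pieces whose indices differ by $k\ge1$. For $t\in[0,1]$, some coordinate of $y(\xi)+tw_j(\xi)-y(\xi')$ is at least $4k-3>0$. Together with (a), this shows that on all of $\Xi$,

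$$y(\xi)+tw_j(\xi)\le y(\xi'),\ \ t\in[0,1]\quad\Longrightarrow\quad y(\xi)+tw_j(\xi)=y(\xi').\tag{11}$$

For the same two pieces and $s\in\Sigma$, we have $\|G(\xi,s)-G(\xi',s)\|\le4k+4$ and $\|\xi-\xi'\|_2\ge8k$. Together with (b), this gives

$$4\|G(\xi,s)-G(\xi',s)\|\le\|\xi-\xi'\|_2^2\qquad(\xi,\xi'\in\Xi,\ s\in\Sigma).\tag{12}$$

For $(u,s)\in\mathbb R^{2d}\times\mathbb R^p$, define

$$F_i(u,s)=\inf_{\xi\in\Xi}\big\{G_i(\xi,s)+\|u-\xi\|_2^2\big\}+\sum_js_j-\max_js_j.\tag{13}$$

The infimum is finite, because $G(\cdot,s)$ grows at most linearly. Let $S=\mathbb R^{2d}\times\Sigma$, $f_i(u,s)=\|u\|_2^2$ and $g_i=f_i-F_i$. Each $g_i$ is a finite-valued supremum of affine functions, so it is convex and continuous.

Let $(u,s)\in S$. Let $\xi_0$ be a point of $\Xi$ nearest to $u$, and let $s_j$ be a largest coordinate of $s$. Every $\xi\in\Xi$ satisfies $\|\xi-\xi_0\|_2\le2\|u-\xi\|_2$. By (12) and (c),

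$$F(u,s)\ge G(\xi_0,s)+\Big(\sum_{i\ne j}s_i\Big)\mathbf 1\ge y(\xi_0)+s_jw_j(\xi_0).\tag{14}$$

Comparing with the term $\xi=u$ in (13), we also obtain

$$F(\xi,te_j)=y(\xi)+tw_j(\xi)\qquad(\xi\in\Xi,\ 0\le t\le1).\tag{15}$$

By (11), (14) and (15), each point $(\xi,0)$ is Pareto minimal, with value $y(\xi)$. By (15) and Lemma 2.1, a common multiplier there would satisfy $\langle\alpha,w_j(\xi)\rangle\ge0$ for all $j$. This is impossible, since $\sum_jw_j(\xi)<0$.

The set $y(\Xi)$ is infinite, and by (d) its Hausdorff dimension is at least $\sup_N\ln n_p(N)/\ln(9N)\ge\gamma_p$. Theorem 4.1 gives the opposite inequality. □

*Remark 4.1.* For semialgebraic data in finite dimension, $\mathcal E$ is semialgebraic and has integer dimension. Theorem 4.1 then gives $\dim_H\mathcal E\le p-2$. By Theorem 4.2, this bound fails for general convex data whenever $p\ge3$.

*Remark 4.2.* Separability cannot be omitted for local solutions. Take a Hilbert space with an orthonormal basis $(u_y)$ indexed by $y\in[0,1]^p$. Use (13) with $\Xi=\{2u_y\}$, with $y(2u_y)=y$, and with one fixed family $w_1,\dots,w_p$ from Lemma 4.1. Then (12) and (15) hold, and (14) holds near each point $(\xi_0,0)$. By (a), no $w_j$ is negative, so these points are local weak minimal solutions. Hence $\mathcal E\supset[0,1]^p$.

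We now include the d.c. constraints of [11]. Let $p,m\ge1$, and let $h,k:X\to\mathbb R^m$ have continuous convex components. For $u\in\mathbb R^m$, consider

$$(VP_u)\quad\mathbb R^p_+\text{-Minimize } f(x)-g(x)\quad\text{subject to }x\in S,\ h(x)-k(x)\le u.$$

The convex constraints of [11] are kept in $S$. A *common Fritz John multiplier* at a feasible point $\bar x$ is a nonzero $(\alpha,\beta)\in\mathbb R^p_+\times\mathbb R^m_+$ such that $\langle\beta,h(\bar x)-k(\bar x)-u\rangle=0$ and

$$\sum_i\alpha_i\partial g_i(\bar x)+\sum_j\beta_j\partial k_j(\bar x)\subset\partial\Big(\sum_i\alpha_if_i+\sum_j\beta_jh_j+\delta_S\Big)(\bar x).$$

**COROLLARY 4.1.** *Let $X$ be separable. Consider the pairs $((f-g)(\bar x),u)$ for which $\bar x$ is a local weak minimal solution of $(VP_u)$ without a common Fritz John multiplier. They form a set of packing dimension at most $\gamma_{p+m}$. For some finite-dimensional problem, this set has Hausdorff dimension $\gamma_{p+m}$.*

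*Proof.* Put $\bar\sigma=u-h(\bar x)+k(\bar x)$. The point $(\bar x,\bar\sigma)$ is a local weak minimal solution for the $p+m$ objectives $(f-g,\,(h+\sigma)-k)$ on $S\times\mathbb R^m_+$, and its value is $((f-g)(\bar x),u)$.

A common multiplier $(\alpha,\beta)$ for this problem is a common Fritz John multiplier. Indeed, testing (1) at the points $(x,\bar\sigma)$ gives the inclusion, and testing it at $(\bar x,0)$ gives $\langle\beta,\bar\sigma\rangle=0$. So Theorem 4.1 yields the upper bound.

For the last assertion, apply Theorem 4.2 with $p+m$ objectives and turn the last $m$ into constraints. Each Pareto minimal $\bar x$ solves $(VP_u)$ for $u=h(\bar x)-k(\bar x)$, and the two notions of common multiplier then coincide. □

The same exponent governs Dini derivatives of Lipschitz functions.

**COROLLARY 4.2.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be Lipschitz, $d\ge1$. The set of points $z$ at which $\varphi^+(z;\cdot)$ has no linear minorant has packing dimension at most $\gamma_{d+1}<d$. No smaller bound holds for all such functions, even for Hausdorff dimension.*

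*Proof.* Let $K\ge1$ be a Lipschitz constant of $\varphi$, and put $F(z)=T_K(z,-\varphi(z))$ on $S=\mathbb R^d$. By (9), every point is weak minimal. If (2) holds at $z$ with $\sum\alpha_i=1$, then $u\mapsto-2dK\langle\alpha,T_K(u,0)\rangle$ is a linear minorant of $\varphi^+(z;\cdot)$. The points in question are therefore singular. Since $z$ is a linear function of $F(z)$, Proposition 4.1 gives the bound.

Conversely, take $K$ and the points $(z,\tau)$ from the proof of Lemma 4.1, and put

$$\varphi(u)=\inf\Big\{-\tau-\frac s{2N}+K\|u-z-st_j\|\Big\},$$

where the infimum runs over these points, all $j$ and all $s\in[0,1]$. This function is Lipschitz, and (10) gives $\varphi(z)=-\tau$. Hence $\varphi^+(z;t_j)\le-1/(2N)$ for all $j$. Since $\sum t_j=0$, there is no linear minorant at $z$. These points form a set of dimension $\ln n_p(N)/\ln(9N)$, and $N$ is arbitrary. □

For $d=1$ the set in Corollary 4.2 is countable. This, like the case $p=2$ of Theorem 4.1, is in substance a classical fact about Dini derivatives; see Saks [10]. For $d\ge2$ the set is $\sigma$-porous by Zajíček [12]. Corollary 4.2 adds a dimension bound which does not depend on the function.

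## 5. Application to Vector Fractional Programming

Assume in addition that $f_i\ge0$ and $g_i>0$ on $X$, and consider

$$(VFP)\quad\mathbb R^p_+\text{-Minimize }\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\Big)\quad\text{subject to }x\in S.$$

Put $r_i=f_i(\bar x)/g_i(\bar x)$. In the rule of [11, Theorem 4.1], the subgradients $x_i^*$ are replaced by $r_ix_i^*$. Accordingly, a common multiplier for (VFP) at $\bar x$ is a vector $\alpha\in\mathbb R^p_+\setminus\{0\}$ such that

$$\sum_i\alpha_ir_i\partial g_i(\bar x)\subset\partial\Big(\sum_i\alpha_if_i+\delta_S\Big)(\bar x).$$

**THEOREM 5.1.** *Let $X$ be separable. The values of* (VFP) *at its local weak minimal solutions without a common multiplier form a set of packing dimension at most $\gamma_p$, which is countable if $p=2$. For some problem in $\mathbb R^{3p-2}$, this set has Hausdorff dimension $\gamma_p$.*

*Proof.* The ratios $F_i=f_i/g_i$ are locally Lipschitz, and

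$$g_i(\bar x)F_i'(\bar x;u)=f_i'(\bar x;u)-r_ig_i'(\bar x;u).$$

By Lemma 2.1, applied to the functions $f_i$ and $r_ig_i$, a vector $\alpha$ is a common multiplier if and only if $(\alpha_ig_i(\bar x))_i$ satisfies (2). The points without a common multiplier are thus exactly the singular points of $F$, and Proposition 4.1 applies.

Finally, take $f$, $g$ and $S$ from Theorem 4.2. The functions $e^{f_i}$ and $e^{g_i}$ are positive, convex and continuous. The map $(e^{f_i}/e^{g_i})_i$ has the same local weak minimal solutions and the same singular points as $f-g$. Its exceptional values are the image of $\mathcal E$ under the coordinatewise exponential, which preserves Hausdorff dimension. □

## References

1. Clarke, F.H. (1976), A new approach to Lagrange multipliers, *Mathematics of Operations Research*, 1, 165–174.
2. Falconer, K. (2003), *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed., Wiley, Chichester.
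3. Gao, Y. (2000), Demyanov difference of two sets and optimality conditions of Lagrange multiplier type for constrained quasidifferentiable optimization, *Journal of Optimization Theory and Applications*, 104, 377–394.
4. Gishboliner, L. and Li, X. (2026), Extremal numbers of acyclic matrices, arXiv:2609.20726.
5. Gowers, W.T. and Long, J. (2016), The length of an $s$-increasing sequence of $r$-tuples, arXiv:1609.08688.
6. Hiriart-Urruty, J.-B. (1989), From convex optimization to nonconvex optimization. In: Clarke, F.H., Demyanov, V.F. and Giannessi, F. (eds.), *Nonsmooth Optimization and Related Topics*, Plenum Press, pp. 219–239.
7. Hochman, M. and Shmerkin, P. (2012), Local entropy averages and projections of fractal measures, *Annals of Mathematics*, 175, 1001–1059.
8. Luderer, B., Rösiger, R. and Würker, U. (1991), On necessary minimum conditions in quasidifferential calculus: independence of the specific choice of quasidifferentials, *Optimization*, 22, 643–660.
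9. Rockafellar, R.T. (1982), Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming, *Mathematical Programming Study*, 17, 28–66.
10. Saks, S. (1937), *Theory of the Integral*, 2nd ed., Monografie Matematyczne 7, Warsaw.
11. Taa, A. (2005), Optimality conditions for vector optimization problems of a difference of convex mappings, *Journal of Global Optimization*, 31, 421–436.
12. Zajíček, L. (1999), A note on intermediate differentiability of Lipschitz functions, *Commentationes Mathematicae Universitatis Carolinae*, 40, 795–799.
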